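# Optimal Cooling Schedules for Regular Graphs with Two Colors, Many Colors, or Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cooling schedule that is fixed in advance must be slow enough for the input whose partition function falls fastest. We identify this input for the anti-ferromagnetic Potts model with $k$ colors on $\Delta$-regular graphs in three ranges: $k=2$, $k\ge C\Delta$ for an absolute constant $C$, and $\Delta\ge\Delta_0(k)$. In each range, at every finite positive temperature, disjoint unions of cliques are the only maximizers of the expected fraction of monochromatic edges. Earlier results of this kind treated degrees three and four. Consequently, in these ranges and when $\Delta+1$ divides the number of vertices, we obtain the exact length of the shortest bounded-ratio schedule that works for all $\Delta$-regular graphs. We also show that $K_{\Delta,\Delta}$ minimizes the same fraction when $k\ge C\Delta$, and that it fails to do so at low temperature when $k=2$ and $\Delta\ge5$.

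## 1 Introduction

Simulated annealing estimates a partition function by lowering the temperature in small steps and multiplying estimates of the successive ratios. For colorings of a simple graph $G=(V,E)$ on $n$ vertices, the relevant function is

$$Z_G(\lambda)=\sum_{\sigma:V\to[k]}\lambda^{M(\sigma)},$$

where $M(\sigma)$ counts monochromatic edges. The activity $\lambda$ is lowered from $1$ toward $0$, where $Z_G$ counts proper colorings. The Gibbs distribution gives $\sigma$ probability $\lambda^{M(\sigma)}/Z_G(\lambda)$.

Bezáková, Štefankovič, Vazirani and Vigoda [2] designed their accelerating schedule around the notion of *dominance*: one polynomial dominates another if its logarithmic derivative is at least as large. They dominated $Z_G$ by a sequence of monomials. Separately, in an appendix, they bounded $Z_G(0)$ from below for $k>\Delta$, and their bound is attained by the clique $K=K_{\Delta+1}$. These two ingredients suggest a single sharp question. Does the clique, suitably normalized, dominate every $\Delta$-regular graph at every temperature?

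The normalized logarithmic derivative is the *internal energy*

$$U_G(\lambda)=\frac{\lambda Z_G'(\lambda)}{|E|\,Z_G(\lambda)},$$

which is the probability that a random edge is monochromatic under the Gibbs distribution. Our main result answers the question in three ranges. Throughout, $k\geq 2$ and $\Delta\ge2$.

**Theorem 1.** *There are an absolute constant $C$ and a function $\Delta_0(k)$ with the following property. Suppose that*

*(a) $k=2$, or (b) $k\ge C\Delta$, or (c) $\Delta\ge\Delta_0(k)$.*

*Then for every $\Delta$-regular graph $G$ and every $0<\lambda<1$,*

$$U_G(\lambda)\le U_{K}(\lambda),$$

*with equality only if every component of $G$ is $K_{\Delta+1}$.*

Thus for each $k$ the inequality holds for all but finitely many $\Delta$, and for each $\Delta$ it holds for all but finitely many $k$. The thresholds depend neither on the temperature nor on the size of $G$. In particular, parts (a) and (c) extend through the phase transition.

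The natural candidate for the opposite extreme is the complete bipartite graph. Here the answer depends on the number of colors.

**Theorem 2.** *(a) There is an absolute constant $C$ such that if $k\ge C\Delta$, then $U_G(\lambda)\ge U_{K_{\Delta,\Delta}}(\lambda)$ for every $\Delta$-regular $G$ and every $0<\lambda<1$.*

*(b) If $k=2$ and $\Delta\ge5$, the hypercube $Q_\Delta$ satisfies $U_{Q_\Delta}(\lambda)<U_{K_{\Delta,\Delta}}(\lambda)$ for all sufficiently small $\lambda>0$.*

The closest earlier work is that of Davies, Jenssen, Perkins and Roberts [5]. They proved that $K_{3,3}$ and $K_4$ are the extremes of the internal energy among cubic graphs for all $k\ge 2$, and left higher degrees open. Davies [3] treated $\Delta=4$ and $k\ge5$. Lee and Seo [8] recently proved that cliques minimize the normalized partition function of every anti-ferromagnetic model. For the Potts model on regular graphs, their inequality is what one gets by integrating the inequality of Theorem 1 from $\lambda$ to $1$. It holds for all $k$ and $\Delta$, but it does not compare the ratios between two intermediate temperatures.

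Like [5], we use linear constraints satisfied by the local statistics of the Gibbs distribution. We do not enumerate neighborhoods. Instead, we use one family of inequalities, indexed by monotone vector fields, all of which are tight on the clique. Choosing the right field amounts to solving a Poisson equation for the clique, as in the generator approach to Stein's method [1]. For many colors we compare cluster expansions, an approach to extremal problems that we take from Davies, Jenssen and Perkins [4].

We do not settle all pairs $(k,\Delta)$. In particular, Theorem 1 does not cover $\Delta<k<C\Delta$ in general, and we have not computed $C$ or $\Delta_0(k)$.

Section 2 derives the optimal schedule, and Section 3 contains the key lemma. The three parts of Theorem 1 are proved in Sections 4, 5 and 6. Section 7 proves Theorem 2.

## 2 The Optimal Cooling Schedule

Fix $c>1$ and a target $\lambda_*\in[0,1)$ with $Z_K(\lambda_*)>0$. A sequence $1=\lambda_0>\dots>\lambda_\ell=\lambda_*$ is a *$c$-schedule* for $G$ if $Z_G(\lambda_i)\le cZ_G(\lambda_{i+1})$ for all $i<\ell$. This is the requirement used in [2].

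**Corollary 3.** *Assume (a), (b) or (c) of Theorem 1. There is a single $c$-schedule for all $\Delta$-regular graphs on $n$ vertices, of length*

$$\ell=\left\lceil\frac{n}{\Delta+1}\log_c\frac{Z_K(1)}{Z_K(\lambda_*)}\right\rceil .$$

*If $\Delta+1$ divides $n$, no shorter schedule has this property.*

*Proof.* We have $(\ln Z_G)'/n=\Delta U_G/(2\lambda)$. Integrating Theorem 1, and using continuity at $0$, gives

$$\frac{Z_G(\lambda')}{Z_G(\lambda)}\ge\left(\frac{Z_K(\lambda')}{Z_K(\lambda)}\right)^{n/(\Delta+1)}\qquad(0\le\lambda'<\lambda\le1).$$

Choose the $\lambda_i$ so that the values $\ln Z_K(\lambda_i)$ are equally spaced. The disjoint union of $n/(\Delta+1)$ cliques gives the lower bound. □

For $k\ge C\Delta$, $\lambda_*=0$ and fixed $c$, the length is $O(1+n\Delta/k)$, compared with $O(n\log n)$ in [2]. The content of the corollary is the exact value. We claim no new running time, since later annealing algorithms [10, 6] control variances and do not need bounded ratios.

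## 3 Key Technical Lemma

Let $X_d$ be the set of vectors in $\mathbb Z_{\ge0}^k$ with sum $d$, and let $e_1,\dots,e_k$ be the unit vectors. For $x\in\mathbb R^k$ put

$$p_j(x)=\frac{\lambda^{x_j}}{\sum_i\lambda^{x_i}}.$$

This is the conditional distribution of the color of a vertex whose neighbors have color counts $x$.

Draw $\sigma$ from the Gibbs distribution of a $\Delta$-regular graph $G$. Independently, draw a uniform ordered pair $(u,v)$ of adjacent vertices. Let

- $x\in X_\Delta$ be the color counts on $N(u)$,
- $a\in X_{\Delta-1}$ be the color counts on $N(u)\setminus\{v\}$,
- $b\in X_{\Delta-1}$ be the color counts on $N(v)\setminus\{u\}$.

We write $\mathbf E_G$ for expectation in this experiment, and $\pi$ for the distribution of $x$ when $G=K$. Note that

$$U_G=\mathbf E_G\,q(x),\qquad\text{where }q(x)=\langle p(x),x\rangle/\Delta .$$

A *field* is a map $\psi:X_{\Delta-1}\to\mathbb R^k$. Define

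$$D\psi(x)=\sum_{i:x_i>0}\sum_j\frac{x_i}{\Delta}\,p_j(x)\big(\psi_j(x-e_i)-\psi_i(x-e_i)\big),$$

$$\Gamma_\psi(a,b)=\langle\psi(a)-\psi(b),\,p(a)-p(b)\rangle .$$

Neither quantity changes if a scalar function of $a$ is added to all coordinates of $\psi(a)$.

**Lemma 4.** *For every $\Delta$-regular $G$ and every field $\psi$,*

$$\mathbf E_G\,D\psi(x)=\frac12\,\mathbf E_G\left[\frac{\Gamma_\psi(a,b)}{1-(1-\lambda)\langle p(a),p(b)\rangle}\right].$$

*In particular, $\mathbf E_KD\psi=0$. If $\Gamma_\psi\ge0$ everywhere, then $\mathbf E_GD\psi\ge\frac12\mathbf E_G\Gamma_\psi$.*

*Proof.* We compute the mean of $Y=\psi_{\sigma(u)}(a)-\psi_{\sigma(v)}(a)$ in two ways.

First condition on $u$ and on all colors except $\sigma(u)$. Then $\sigma(u)$ and $\sigma(v)$ are independent, with distributions $p(x)$ and $x/\Delta$. Hence $\mathbf E_GY=\mathbf E_GD\psi$.

Next condition on $(u,v)$ and on all colors except $\sigma(u),\sigma(v)$. This determines $a$ and $b$. The color pair $(i,j)$ has probability $p_i(a)p_j(b)\lambda^{\mathbf 1[i=j]}/N$, where $N=1-(1-\lambda)\langle p(a),p(b)\rangle\in(0,1]$. The two marginals differ by $(p(a)-p(b))/N$, so

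$$\mathbf E_GY=\mathbf E_G\big[\langle\psi(a),p(a)-p(b)\rangle/N\big].$$

Since $(a,b)$ and $(b,a)$ have the same distribution, the identity follows. In the clique we always have $a=b$. □

To prove $U_G\le U_K$, it therefore suffices to find a field with $D\psi=U_K-q$ and $\Gamma_\psi\ge0$. This problem does not involve $G$.

## 4 Two Colors: Proof of Theorem 1(a)

For two colors the equation $D\psi=U_K-q$ can be solved by summation. We prove that its solution is monotone by counting the zeros of an exponential polynomial.

Identify $x$ with $s=x_1\in\{0,\dots,\Delta\}$, and write $U=U_K$. Take $\psi(a)=(\varphi(a_1),0)$. Then

$$D\psi(s)=B_s\varphi(s)-A_s\varphi(s-1),\qquad B_s=\frac{\Delta-s}{\Delta}p_1(x),\quad A_s=\frac s\Delta p_2(x),$$

where $A_0=B_\Delta=0$. Applying $\mathbf E_KD\psi=0$ to indicator functions gives $\pi(s)B_s=\pi(s+1)A_{s+1}$. Since $U-q$ has mean zero under $\pi$, the function

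$$\varphi(s)=\frac1{\pi(s)B_s}\sum_{t\le s}\pi(t)(U-q(t)),\qquad 0\le s<\Delta,$$

satisfies $D\psi=U-q$ at every point.

**Lemma 5.** *The function $\varphi$ is strictly decreasing.*

*Proof.* For real $y$, let $g_y(t)=U-q(t)-y(B_t-A_t)$ and $S_y(s)=\sum_{t\le s}\pi(t)g_y(t)$. Telescoping gives

$$S_y(s)=\pi(s)B_s(\varphi(s)-y)\quad(s<\Delta),\qquad S_y(\Delta)=0 .$$

Multiplying $g_y(t)$ by the positive number $\Delta(1+\lambda^{2t-\Delta})$ gives

$$h_y(t)=\lambda^{2t-\Delta}\big(\Delta(U-y)-(1-y)t\big)+(1+y)t-\Delta(1-U).$$

We regard $h_y$ as a function on the real line.

The function $h_1$ is strictly increasing, so $S_1\le0$ and $\varphi\le1$. The function $h_{-1}$ strictly decreases while its first term is positive, and is negative afterwards. It therefore has one zero and changes sign from positive to negative. Hence $S_{-1}\ge0$ and $\varphi\ge-1$.

Now let $|y|<1$. The second derivative of $h_y$ is an exponential times a nonconstant affine function. By Rolle's theorem, $h_y$ has at most three zeros, counted with multiplicity. It tends to $+\infty$ in both directions, so it has at most two zeros, and it is negative only between them. Thus $S_y$, which starts from $0$, weakly increases, then decreases, and then weakly increases to $0$, where some of these phases may be empty. In particular, a negative value of $S_y$ is never followed by a positive one.

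If $\varphi(s)<\varphi(s+1)$, any $y$ strictly between these values contradicts the last statement. If $\varphi(s)=\varphi(s+1)=y$, then $\pi g_y$ sums to zero on each of the sets $\{0,\dots,s\}$, $\{s+1\}$ and $\{s+2,\dots,\Delta\}$. This gives three distinct zeros of $h_y$, which is impossible for $|y|\le1$. □

Since $p_1(a)$ is also strictly decreasing in $a_1$, we have $\Gamma_\psi(a,b)>0$ whenever $a\ne b$. Lemma 4 now gives $U_K-U_G\ge0$.

All colorings have positive probability, so equality forces adjacent vertices to have the same closed neighborhood. Then every component is a clique. This proves Theorem 1(a). □

## 5 Many Colors: Proof of Theorem 1(b)

Part (b) is a special case of the following lemma. We will also use it for very high temperatures in part (c).

**Lemma 6.** *There is an absolute constant $c_0>0$ such that the conclusion of Theorem 1 holds at every $\lambda\in(0,1)$ with $(1-\lambda)\Delta(\Delta+k)\le c_0k^2$.*

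All implied constants in this section are absolute.

### 5.1 The cluster expansion

Put $z=1-\lambda$. Expanding the product of the edge factors gives $Z_G=k^n\,\Xi_G(1/k)$, where

$$\Xi_G(t)=\sum_{F\subseteq E}(-z)^{|F|}t^{\,n-\mathrm{comp}(F)}$$

and $\mathrm{comp}(F)$ is the number of components of $(V,F)$. For a graph $J$, let $\mathcal C_J(z)$ be the sum of $(-z)^{|F|}$ over its connected spanning edge sets $F$. We use two standard facts (see [9]).

First, as a formal power series, $\ln\Xi_G(t)=\sum_{r\ge1}\alpha_r(G)t^r$, with

$$\alpha_r(G)=\sum_{\ell\ge1}\frac1{\ell!}\sum_{S_1,\dots,S_\ell}\mathcal C_{I}(1)\prod_{i=1}^\ell \mathcal C_{G[S_i]}(z).\tag{1}$$

Here the $S_i$ are vertex sets of size at least two with $\sum_i(|S_i|-1)=r$, and $I$ is their intersection graph on $[\ell]$.

Second, if $J$ has $s$ vertices, then

$$\mathcal C_J(z)=(-z)^{s-1}\sum_T(1-z)^{j(T)}.\tag{2}$$

The sum is over the spanning trees of $J$, and $j(T)$ is an integer between $0$ and the number of edges outside $T$.

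Grouping (1) by $W=\bigcup_iS_i$, we write $\alpha_r(G)=\sum_W\alpha^*_r(G[W])$. Only connected sets with $|W|\le r+1$ contribute, and $\alpha_r^*$ depends only on the isomorphism type of $G[W]$. By (2), each term is a linear combination of the polynomials $z^r(1-z)^j$ with $0\le j\le r^2$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients in this basis. Any such combination $P$ satisfies

$$|P(z)|\le z^r\|P\|,\qquad|P'(z)|\le2r^2z^{r-1}\|P\|\qquad(0\le z\le1).\tag{3}$$

**Lemma 7.** *There is an absolute constant $C_1$ such that for $1\le s\le4$ and distinct vertices $v_1,\dots,v_s$,*

$$\sum_{W\supseteq\{v_1,\dots,v_s\}}\|\alpha_r^*(G[W])\|\le C_1^r\Delta^{r-s+1}.$$

*Proof.* Apply (2) to each $G[S_i]$ and to $I$. The sum is then at most the number of the following objects, up to relabeling of $[\ell]$. An object consists of nontrivial subtrees $T_1,\dots,T_\ell$ of $G$, with $r$ edges in total and covering $v_1,\dots,v_s$, together with a tree on $[\ell]$ whose edges join intersecting subtrees.

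Root the latter tree at a subtree containing $v_1$, and traverse that subtree by depth-first search from $v_1$. On first reaching a vertex of a child subtree, traverse the child recursively and then resume. Record a word in the four symbols "forward", "back", "enter subtree" and "leave subtree". Its length is at most $4r$. The word and the endpoints of the $r$ forward steps determine the object.

Each of $v_2,\dots,v_s$ is the endpoint of some forward step. Every other forward step has at most $\Delta$ choices. The count is thus at most $4^{4r+1}r^{s-1}\Delta^{r-s+1}$. □

In particular, the series for $\ln\Xi_G(1/k)$ converges, and may be differentiated termwise in $z$, when $z\Delta/k$ is small enough.

### 5.2 Proof of Lemma 6

Choose a uniform vertex of $G$ and two distinct uniform neighbors of it. Let $\eta$ be the probability that these neighbors are nonadjacent. Unless $G$ is a union of cliques, $\eta>0$. Put $d_r=\alpha_r(G)/n-\alpha_r(K)/(\Delta+1)$. We claim that

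$$\|d_r\|\le\eta\,(C_2\Delta)^r\tag{4}$$

for an absolute constant $C_2$.

A connected set that is not a clique contains an induced path on three vertices. There are at most $\eta n\Delta^2$ such paths, so Lemma 7 with $s=3$ bounds the contribution of these sets.

To count cliques of size $s$, choose a vertex and $s-1$ of its neighbors. In $K$ every choice gives a clique, and in $G$ all but a fraction of at most $s^2\eta$ do. Lemma 7 with a single prescribed vertex, applied to $K$, bounds the resulting difference. This proves (4).

Let $A=\eta\binom\Delta2/3$ be the number of triangles per vertex in $K$ minus that in $G$. From (1) we get $d_1=0$ and $d_2=Az^3$. If $G$ has $N_3$ triangles, then

$$\Xi_G(t)=(1-zt)^{|E|}-N_3(t^2-t^3)z^3+O_{G,t}(z^4).$$

Hence the coefficient of $z^3$ in $d_3$ is $-A$. The polynomial $d_3$ has bounded degree, so (4) gives $d_3'=-3Az^2+O(\eta\Delta^3z^3)$.

Let $\Phi=\frac1n\ln Z_G-\frac1{\Delta+1}\ln Z_K$. By (3) and (4),

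$$\frac{d\Phi}{dz}=\eta\binom\Delta2\frac{k-1}{k^3}z^2+O\!\left(\eta z^3\Big(\frac{\Delta^3}{k^3}+\frac{\Delta^4}{k^4}\Big)\right).$$

The first term is at least $\eta z^2\Delta^2/(8k^2)$. For small $c_0$ and $\eta>0$, it exceeds the error term. The lemma follows because $U_K-U_G=(2\lambda/\Delta)\,d\Phi/dz$. □

## 6 Large Degree: Proof of Theorem 1(c)

For $k\ge3$ we do not have an exact monotone solution of $D\psi=U_K-q$. We construct a field that is an extremely accurate solution on nearly balanced count vectors, and errs in the favorable direction elsewhere. A connected graph other than the clique has a definite amount of slack in Lemma 4, and this slack pays for the remaining error.

### 6.1 Preliminaries

Fix $k$ and let $\Delta$ be large. All implied constants depend only on $k$, and all estimates are uniform in $G$ and $\lambda$. Since $U_G$ is a weighted average over components, we may assume that $G$ is connected and $G\ne K$.

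Put $\beta=\ln(1/\lambda)$. By Lemma 6 we may assume that $\beta\ge\Delta^{-3}$. Define

$$\gamma=\beta+\frac k\Delta,\qquad\kappa=\frac\beta\gamma,\qquad\varepsilon=\frac1{4k},\qquad\delta=\frac1{24k^4}.$$

Note that $\Delta^{-2}/(2k)\le\kappa\le1$. We distinguish two cases and set

$$T=\begin{cases}\gamma^{-1/2}\ln\Delta&\text{if }\beta<\Delta^{-\varepsilon}\quad\text{(the warm case)},\\ \Delta^{\varepsilon}&\text{if }\beta\ge\Delta^{-\varepsilon}\quad\text{(the cold case)},\end{cases}\qquad R=T/\delta .$$

In both cases $T\to\infty$ and $\gamma T^2\ge\ln^2\Delta$. In the warm case $\beta R=o(1)$. We call a quantity *negligible* if its absolute value is at most $e^{-\Omega(\gamma T^2)}$. Multiplication by a fixed power of $\Delta$ preserves negligibility.

For $x\in\mathbb R^k$, let $\bar x$ be $x$ minus its mean coordinate, and let $w(x)=\max_ix_i-\min_ix_i$. Put $f(x)=-\langle p(x),\bar x\rangle$. On $X_\Delta$ we have $q=1/k-f/\Delta$, so our goal is

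$$\mathbf E_Gf>\mathbf E_Kf .$$

Keeping only the pair formed by a largest and a smallest coordinate, we see that

$$f(x)=\frac1k\sum_{i<j}(x_i-x_j)(p_j(x)-p_i(x))\ge\frac{w(x)\min\{1,\beta w(x)\}}{2k^2}.\tag{5}$$

Since $\beta R^2=\kappa\gamma R^2$, it follows that $f(x)\ge12\kappa$ whenever $w(x)\ge R$.

**Lemma 8.** *The probability $\pi(w(x)\ge T/2)$ is negligible.*

*Proof.* Let $y$ be the color counts of the whole clique. The event implies $w(y)\ge T/3$, and hence $|\bar y|^2\ge T^2/18$. Under the uniform distribution on colorings, Hoeffding's inequality bounds the probability that $w(y)\geq T/3$ by $k^2e^{-T^2/(18(\Delta+1))}$.

The Gibbs weight is proportional to $e^{-\beta|\bar y|^2/2}$. A most balanced vector has $|\bar y|^2\le k$ and uniform probability at least $(\Delta+2)^{-k}$. The Gibbs probability of the event is therefore at most

$$k^2(\Delta+2)^k\exp\left(-\frac{T^2}{18(\Delta+1)}-\frac\beta2\Big(\frac{T^2}{18}-k\Big)\right).\qquad\square$$

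### 6.2 Fields built from pairs of colors

Let $J(a)$ be an antisymmetric $k\times k$ matrix for each $a$, and let $\psi_i(a)=\sum_jp_j(a)J_{ji}(a)$. Then $\langle\psi(a),p(a)\rangle=0$. The vectors $p(x)$ and $p(x-e_i)$ are proportional outside coordinate $i$, and so

$$D\psi(x)=\frac1\Delta\sum_{i\ne j}x_i\,p_j(x)\,J_{ij}(x-e_i).\tag{6}$$

For an odd nondecreasing function $\theta$, let $\psi^\theta$ be the field given by $J_{ij}(a)=\theta(a_i-a_j)$. A pair $\{i,j\}$ with $x_i-x_j=t\ge0$ contributes

$$\big(x_ip_j(x)\,\theta(t-1)-x_jp_i(x)\,\theta(t+1)\big)/\Delta\tag{7}$$

to $D\psi^\theta(x)$. Expanding the definition of $\Gamma$ gives

$$\Gamma_{\psi^\theta}(a,b)=\sum_{i<j}\big(p_j(a)p_i(b)-p_i(a)p_j(b)\big)\big(\theta(a_i-a_j)-\theta(b_i-b_j)\big).\tag{8}$$

The first factor has the sign of $(a_i-a_j)-(b_i-b_j)$, so every term is nonnegative.

Write $\psi^0$ and $\Gamma_0$ for the case $\theta(t)=t$. By (6),

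$$D\psi^0(x)=\frac{|\bar x|^2}\Delta+\Big(1-\frac1\Delta\Big)f(x)-\Big(1-\frac1k\Big).\tag{9}$$

In this case the second factor in (8) is a nonzero integer whenever the first is nonzero. Also $p_i(a)-p_i(b)=\sum_j(p_i(a)p_j(b)-p_j(a)p_i(b))$. Therefore

$$\Gamma_0(a,b)\ge\tfrac12\|p(a)-p(b)\|_1.\tag{10}$$

The field $\kappa\psi^0$ is our first approximation near the balanced vector. We must flatten it farther out. Put $\mu=\gamma T/(8k)$, and from now on let $\theta$ be the odd function with

$$\theta'(t)=(1-\delta)\min\{1,e^{\mu(|t|-T)}\}.$$

Let $\omega(t)=t-\theta(t)$. Then $\omega'\ge\delta$, so (8) gives

$$\Gamma_{\psi^\omega}\ge\delta\,\Gamma_0.\tag{11}$$

**Lemma 9.** *There is a negligible $\zeta\geq 0$ such that $D\psi^\theta(x)\ge-\zeta$ for all $x$, and $D\psi^\theta(x)\le\zeta$ when $w(x)<T/2$. Moreover, $\kappa D\psi^\omega(x)\le f(x)/4$ when $w(x)\ge R$.*

*Proof.* If $0\le t<T/2$, then $|\theta(t\pm1)|\le Te^{-\mu T/4}$, so (7) is negligible.

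We show that (7) is nonnegative when $t\ge T/2$. For $s\ge T/4$,

$$\theta(s)\ge\theta'(s)\int_0^{T/4}e^{-\mu r}\,dr\ge\frac{\theta'(s)}{2\mu}.$$

Hence $\theta(t+1)/\theta(t-1)\le e^{4\mu}\le e^{\gamma t/k}$. On the other hand,

$$\frac{x_jp_i(x)}{x_ip_j(x)}=\Big(1-\frac t{x_i}\Big)e^{-\beta t}\le e^{-\gamma t/k}.$$

This proves the assertions about $\theta$.

Now let $w=w(x)\ge R$. With $\omega$ in place of $\theta$, the expression (7) is at most

$$\frac{x_ip_j(x)-x_jp_i(x)}\Delta\,\omega(t+1)\le\Big(\frac w\Delta+\min\{1,\beta w\}\Big)\big(T+\delta(w+1)\big).$$

The last factor is at most $3\delta w$, and $\kappa w/\Delta\le\min\{1,\beta w\}$. Summing over pairs and using (5) gives $\kappa D\psi^\omega\le6k^4\delta f=f/4$. □

The next lemma corrects the first approximation. We prove it in Section 6.4.

**Lemma 10.** *Let $\xi=\Delta^{-7}$ in the warm case and $\xi=0$ in the cold case. There are a field $\chi$ and a number $A$ such that*

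1. *$|f(x)-\kappa D\psi^0(x)-D\chi(x)-A|\le\xi$ whenever $w(x)\le R$;*
2. *$|A|\le2\kappa$, and $|D\chi|\le\kappa$ everywhere;*
3. *$|\Gamma_\chi|\le\frac12\delta\kappa\,\Gamma_0$ everywhere.*

### 6.3 Completing the proof

Let $\psi=\kappa\psi^\omega+\chi$ and $S=f-D\psi-A$. By (11) and Lemma 10, $\Gamma_\psi\ge\frac12\delta\kappa\Gamma_0$.

If $w(x)\le R$, then $S(x)$ is within $\xi$ of $\kappa D\psi^\theta(x)$. If $w(x)\ge R$, then $S(x)\ge\frac34f(x)-3\kappa\ge6\kappa$. Also $|S|=O(\Delta)$ everywhere. Lemmas 8 and 9 show that $\mathbf E_KS$ is at most $\xi$ plus a negligible amount. By Lemma 4,

$$\begin{aligned}\mathbf E_Gf-\mathbf E_Kf&=\mathbf E_GD\psi+\mathbf E_GS-\mathbf E_KS\\ &\ge\frac{\delta\kappa}4\,\mathbf E_G\Gamma_0+6\kappa\Pr{}_G(w(x)\ge R)-2\xi-\zeta',\end{aligned}\tag{12}$$

where $\zeta'$ is negligible.

We claim that the first two terms in the last line sum to $\Omega(\Delta^{-6}e^{-3\beta R})$. This will finish the proof. Indeed, $\beta R+\ln\Delta=o(\gamma T^2)$, so the claimed bound dominates $\zeta'$. It also dominates $\xi$, which is nonzero only when $\beta R=o(1)$.

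The claim is immediate if $\Pr_G(w(x)\ge R)\ge1/(4\Delta)$, so assume otherwise. Since $G$ is connected and is not a clique, each vertex $u$ has a neighbor $v_u$ with a different closed neighborhood. By regularity, $u$ has a neighbor $t_u$ outside the closed neighborhood of $v_u$.

Each vertex occurs as $t_u$ at most $\Delta$ times. Hence, for uniform $u$, with probability at least $1/2$ the neighbor counts of both $u$ and $t_u$ have $w<R$. Consider such an outcome, and take $v=v_u$. If $a=b$, shift the color of $t_u$ cyclically by one. For fixed $u$ this map is injective. It changes $a$ but not $b$, and it multiplies the weight by at least $e^{-\beta R}$. Since $v=v_u$ with probability $1/\Delta$, we obtain

$$\Pr{}_G\big(a\ne b,\ w(a)\le R+3\big)\ge\frac{e^{-\beta R}}{4\Delta}.$$

On this event, two of the ratios $p_i(b)/p_i(a)$ differ by a factor of at least $e^\beta$. One of them therefore lies outside $(e^{-\beta/2},e^{\beta/2})$. By (10),

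$$\Gamma_0(a,b)\ge\frac{e^{-\beta(R+3)}}{2k}\,(1-e^{-\beta/2}).$$

The claim follows from $\beta\ge\Delta^{-3}$ and $\kappa=\Omega(\Delta^{-2})$. Thus (12) is positive, which proves Theorem 1(c). □

### 6.4 Proof of Lemma 10

**The cold case.** There are few nearly balanced vectors, so we can remove the error exactly by routing it along paths.

Let $B=\{x\in X_\Delta:w(x)\le R\}$, so that $|B|=O(\Delta^{(k-1)\varepsilon})$. We have $1-\kappa\le k\Delta^{\varepsilon-1}$. By (9), the function

$$g=f-\kappa D\psi^0-\kappa(1-1/k)=\Big(1-\kappa+\frac\kappa\Delta\Big)f-\frac{\kappa|\bar x|^2}\Delta$$

is $O(\Delta^{2\varepsilon-1})$ on $B$. Let $g_0$ be its mean under $\pi$ conditioned on $B$, and set $A=\kappa(1-1/k)+g_0$.

A *step* replaces a nonconstant $x$ by $x'=x-e_i+e_j$, where $x_i$ is a largest coordinate and $x_j$ is a smallest. Steps preserve $B$. Associate with a step the field defined by $J_{ij}(x-e_i)=-J_{ji}(x-e_i)=1$, with all other entries zero. The coordinates of this field are at most $1$ in absolute value.

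By (6), applying $D$ to this field gives $x_ip_j(x)/\Delta\ge k^{-2}$ at $x$, gives $-x_j'p_i(x')/\Delta$ at $x'$, and gives zero elsewhere. By Lemma 4,

$$\pi(x)\,x_ip_j(x)=\pi(x')\,x_j'p_i(x').$$

If $w(x)\ge2$, then $x_j'\le x_i$ and $p_i(x')\le\lambda^{w(x)-2}p_j(x)$, so $\pi(x')\ge\pi(x)$. If $w(x)=1$, then $x'$ is a permutation of $x$, so $\pi(x')=\pi(x)$.

Fix a most balanced vector $x^*$. Every $x\in B$ reaches $x^*$ in at most $|B|$ steps, and $\pi$ does not decrease along the way. Adding suitable multiples of the fields of these steps gives a field $\chi^{(x)}$ with

$$\pi\cdot D\chi^{(x)}=\pi(x)(\mathbf 1_x-\mathbf 1_{x^*}),\qquad\|\chi^{(x)}\|_\infty\le k^2|B|.$$

Let $\chi=\sum_{x\in B}(g(x)-g_0)\chi^{(x)}$. Then $D\chi=(g-g_0)\mathbf 1_B$, which proves parts 1 and 2. Moreover,

$$\|\chi\|_\infty=O(|B|^2\Delta^{2\varepsilon-1})=O(\Delta^{-1/2}).$$

By (10), $|\Gamma_\chi|\le4\|\chi\|_\infty\Gamma_0$. Since $\kappa=1-o(1)$, part 3 follows.

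**The warm case.** The counts are now nearly Gaussian, and we solve the equation to high order with polynomials.

Put $h=\sqrt\gamma=O(\Delta^{-\varepsilon/2})$ and $y=h\bar x$. The vector $y$ lies in the hyperplane $H=\{y:\sum_iy_i=0\}$. We have the exact expressions

$$\frac{x_i}\Delta=\frac{1+(1-\kappa)hy_i}k,\qquad p_j(x)=\frac{e^{-\kappa hy_j}}{\sum_ie^{-\kappa hy_i}}.\tag{13}$$

On the region $w(x)=O(R)$ we have $|y|=O(\ln\Delta)$. We write $\tilde O$ to suppress fixed powers of $\ln\Delta$.

For a polynomial $F$ on $H$, define

$$\chi^F_j(a)=-h^{-2}\big(F(h\bar a+h\bar e_j)-F(h\bar a)\big).$$

Then

$$D\chi^F(x)=-h^{-2}\sum_{i,j}\frac{x_i}\Delta\,p_j(x)\big(F(y+h(e_j-e_i))-F(y)\big).$$

Substitute (13) and expand in $h$. The term of order $h^{-1}$ vanishes by symmetry. For any fixed $N$, Taylor's theorem gives, on the region above,

$$D\chi^F=\sum_{r=0}^Nh^rL_rF(y)+\tilde O(h^{N+1}),\qquad\frac f\kappa=\sum_{r=0}^Nh^rf_r(y)+\tilde O(h^{N+1}).$$

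Here each $L_r$ is a linear map on polynomials and each $f_r$ is a polynomial. Their coefficients are polynomials in $\kappa$, and the remainders are uniform for $0<\kappa\le1$. The leading terms are

$$L_0F=\frac{\langle y,\nabla F\rangle-\nabla^2F}k,\qquad f_0=\frac{|y|^2}k,$$

where $\nabla^2$ is the Laplacian on $H$.

The map $L_0$ multiplies a homogeneous polynomial of degree $s$ by $s/k$, up to terms of lower degree. By induction on the degree, every polynomial is a constant plus an element of the image of $L_0$. Start with $F_0=|y|^2/2$ and $A_0=1-1/k$. For $1\le r\le N$, choose a polynomial $F_r$ and a constant $A_r$ with

$$L_0F_r+A_r=f_r-\sum_{s<r}L_{r-s}F_s.$$

Their degrees and coefficients can be bounded in terms of $k$ and $N$. Fix $N=N(k)$ so that $h^{N+1}\le\Delta^{-8}$, and put

$$F=\sum_{r=1}^Nh^rF_r,\qquad A=\kappa\sum_{r=0}^Nh^rA_r .$$

Let $\chi(a)$ be $\kappa\chi^F(a)$ multiplied by a cutoff. The cutoff equals $1$ for $w(a)\le R+1$, equals $0$ for $w(a)\ge2R$, and is linear in $w(a)$ in between.

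Both $\chi^{F_0}(a)$ and $\psi^0(a)$ equal $-a$ up to a scalar added to all coordinates. Hence $D\chi^{F_0}=D\psi^0$, and part 1 follows from the choice of the $F_r$.

The formula for $\chi$ makes sense on all of $\mathbb R^k$. Since $F$ carries a factor $h$ and $1/R=O(h)$, the field $\chi$ has size $\tilde O(\kappa)$ and Lipschitz constant $\tilde O(\kappa h)=o(\kappa)$. Consequently, by (13),

$$D\chi(x)=\langle p(x)-x/\Delta,\ \chi(x)\rangle+\tilde O(\kappa h)=\tilde O(\kappa h).$$

Together with $A=\kappa(1-1/k+O(h))$, this gives part 2.

For part 3, note that $\Gamma_\chi(a,b)=0$ unless one of the two vectors, say $a$, has $w(a)\le2R$. Then $p_i(a)\ge1/(2k)$ for all $i$. Put $W=w(b-a)$, so that $\|a-b\|_\infty\le W$. Since $p_i(b)\ge e^{-\beta W}p_i(a)$ for all $i$, we have $\|p(a)-p(b)\|_1\le2(1-e^{-\beta W})$. Hence

$$|\Gamma_\chi(a,b)|\le o(\kappa)\,W(1-e^{-\beta W}).$$

Let $i$ and $j$ be the positions of a smallest and a largest coordinate of $b-a$. Then $p_i(b)\ge p_i(a)$, and the corresponding term of (8) gives

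$$\Gamma_0(a,b)\ge p_j(a)p_i(b)(1-e^{-\beta W})W\ge\frac{W(1-e^{-\beta W})}{4k^2}.$$

This proves part 3. □

## 7 The Complete Bipartite Graph: Proof of Theorem 2

*Proof of part (a).* We use the expansion of Section 5, now with $K_{\Delta,\Delta}$ as the reference graph in the definitions of $d_r$ and $\Phi$. Let $\tau=1-\eta$. Let $\rho$ be the probability that the ends of a uniform non-backtracking walk of length three are not adjacent. The graph $G$ has $\tau n\binom\Delta2/3$ triangles and $(1-\rho)n\Delta(\Delta-1)^2/8$ four-cycles.

A connected graph that is not complete bipartite contains a triangle or an induced path on four vertices. There are at most $\tau n\Delta^2$ of the former and $\rho n\Delta^3$ of the latter in $G$.

To count induced copies of $K_{s,t}$, choose an ordered edge, $s-1$ further neighbors of one end, and $t-1$ further neighbors of the other. In $K_{\Delta,\Delta}$ every choice succeeds. In $G$ at most a fraction $(s+t)^2(\tau+\rho)$ fail. As in the proof of (4), Lemma 7 now gives $\|d_r\|\le(\tau+\rho)(C_3\Delta)^r$ for an absolute constant $C_3$.

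We have $d_1=0$ and $d_2=-\tau\binom\Delta2z^3/3$. The coefficient $\alpha_3$ is a fixed linear combination of the numbers of copies of connected graphs on at most four vertices. For a forest, $\Xi=(1-zt)^{|E|}$, so trees with at least two edges have coefficient zero. For the four-cycle, $\Xi=(1-zt)^4+z^4(t^3-t^4)$, so its coefficient is $z^4$. All the remaining graphs other than the single edge contain a triangle, and they have $O(\tau n\Delta^3)$ copies in $G$. Thus $d_3$ differs from $-\rho\Delta(\Delta-1)^2z^4/8$ by a polynomial of norm $O(\tau\Delta^3)$.

By (3),

$$\frac{d\Phi}{dz}=-\tau\binom\Delta2\frac{z^2}{k^2}-\rho\,\frac{\Delta(\Delta-1)^2z^3}{2k^3}+O\!\left(\tau\frac{\Delta^3z^2}{k^3}+(\tau+\rho)\frac{\Delta^4z^3}{k^4}\right).$$

This is nonpositive when $k/\Delta$ is large enough. Hence $U_G\ge U_{K_{\Delta,\Delta}}$. □

*Proof of part (b).* Let $G$ be $K_{\Delta,\Delta}$ or $Q_\Delta$. Describe a coloring by the set $S$ on which it differs from a fixed proper 2-coloring. Then $M(\sigma)=|\partial S|$, the number of edges leaving $S$.

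We first check that $|\partial S|>4\Delta-8$ whenever $5\le s=|S|\le n/2$. In $K_{\Delta,\Delta}$ we have $|\partial S|\ge\Delta s-s^2/2\ge5\Delta-25/2$. In the hypercube, the edge-isoperimetric inequality [7] gives $|\partial S|\ge s(\Delta-\log_2s)$. This bound is concave in $s$, and for $\Delta\ge5$ it exceeds $4\Delta-8$ at both $s=5$ and $s=2^{\Delta-1}$.

A set of size four has $|\partial S|\ge4\Delta-8$, with equality exactly when it spans a four-cycle. Let $N_4$ be the number of four-cycles, and let $P_s=\sum_{|S|=s}\lambda^{|\partial S|}$. For $s\le3$ we have $P_s=O(\lambda^{s(\Delta-2)+2})$ as $\lambda\to0$. Pairing each set with its complement gives

$$\ln\frac{Z_G}2=P_1+\Big(P_2-\frac{P_1^2}2\Big)+\Big(P_3-P_1P_2+\frac{P_1^3}3\Big)+N_4\lambda^{4\Delta-8}+O(\lambda^{4\Delta-7}).$$

For triangle-free $\Delta$-regular graphs, the first three terms depend only on $n$, $\Delta$ and $\lambda$. They are additive over disjoint unions, so their value per vertex is the same for our two graphs.

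Finally, $N_4/n$ equals $\binom\Delta2/4$ for the hypercube and $(\Delta-1)\binom\Delta2/4$ for $K_{\Delta,\Delta}$. The function $\ln Z_G$ is analytic at $0$, so we may differentiate the expansion. This shows that $U_{K_{\Delta,\Delta}}-U_{Q_\Delta}$ has a positive leading coefficient. □

## 8 Discussion

We expect Theorem 1 to hold for all $k$ and $\Delta$. By Lemma 4, the inequality would follow from a field with $D\psi=U_K-q$ and $\Gamma_\psi\ge0$. For given $k$, $\Delta$ and $\lambda$, this is a finite system of linear equations and inequalities. We do not know whether it is always feasible.

The main missing range is $k$ proportional to $\Delta$. There each color appears only a bounded number of times in a typical neighborhood, so the approximation of Section 6 does not apply. It would also be useful to extend Corollary 3 from regular graphs to graphs of maximum degree $\Delta$.

## References

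[1] A. D. Barbour, Stein's method and Poisson process convergence. *Journal of Applied Probability*, 25A:175–184, 1988.

[2] I. Bezáková, D. Štefankovič, V. V. Vazirani and E. Vigoda, Accelerating simulated annealing for the permanent and combinatorial counting problems. Manuscript of July 2005. Journal version in *SIAM Journal on Computing*, 37:1429–1454, 2008.

[3] E. Davies, Counting proper colourings in 4-regular graphs via the Potts model. *Electronic Journal of Combinatorics*, 25, 2018.

[4] E. Davies, M. Jenssen and W. Perkins, A proof of the Upper Matching Conjecture for large graphs. *Journal of Combinatorial Theory, Series B*, 151:393–416, 2021.

[5] E. Davies, M. Jenssen, W. Perkins and B. Roberts, Extremes of the internal energy of the Potts model on cubic graphs. *Random Structures and Algorithms*, 53:59–75, 2018.

[6] H. Guo, H. Liu, X. Yang, Y. Yin and Y. Zhang, Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.

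[7] L. H. Harper, Optimal assignments of numbers to vertices. *Journal of the Society for Industrial and Applied Mathematics*, 12:131–135, 1964.

[8] J. Lee and J. Seo, Antiferromagnetic models are clique-minimizing. arXiv:2608.17920, 2026.

[9] A. D. Sokal, Bounds on the complex zeros of (di)chromatic polynomials and Potts-model partition functions. *Combinatorics, Probability and Computing*, 10:21–77, 2001.

[10] D. Štefankovič, S. Vempala and E. Vigoda, Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM*, 56(3), 2009.
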